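\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\prv}{prev}
\DeclareMathOperator{\nxt}{next}

\title{A Short Analysis of Maximum Margin Interval Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting a leaf of a maximum margin interval tree requires minimizing every
partial sum of a sequence of hinge losses. Drouin, Hocking and Laviolette showed
that a dynamic program does this exactly, in log-linear time for the linear hinge
loss and in quadratic time for the squared one. We give a short proof of their
result, based on one identity that treats lower limits, upper limits and repeated
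breakpoints alike. The identity yields the updates of the algorithm and, for the
linear loss, the exact position of its pointer. It also shows that the pointer can
be placed by binary search, which reduces the worst-case time for the squared loss
to $O(n\log n)$.
\end{abstract}

\section{Introduction}

In \emph{interval regression}, the label of a training example is a range of
values, and a prediction is penalized for falling outside that range.
\citet{mmit} introduced a decision tree for this setting, the Maximum Margin
Interval Tree (MMIT). To choose a split, their algorithm adds hinge losses to a sum
one at a time, while a pointer follows the minimum along the sorted breakpoints.

Their main result (Sections 4.2 and 4.3 of their paper) has three parts. The
algorithm finds the minimum of every partial sum. For the linear hinge loss, the
pointer moves at most once per insertion. Finally, $n$ losses are processed in
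$O(n)$ space, and in $O(n\log n)$ time for the linear loss or $O(n^2)$ time for the
squared loss.

That analysis identifies a piece of the sum by its rank, which changes as
breakpoints are inserted. Four matters are deferred to a supplement: the difference
between consecutive pieces, optimality, the bound on pointer moves, and repeated
breakpoints. In this note, we identify a piece by its right endpoint and obtain all
four from one formula.

\subsection{Contributions and organization}

Section~\ref{sec:problem} recalls the problem. Our main contribution is
Section~\ref{sec:algorithm}, which proves all three parts for the original
algorithm, using only elementary convexity and balanced search trees.
Section~\ref{sec:results} is not needed for that proof. It shows that a small change
makes the algorithm log-linear for the squared loss, and that quadratic time can
occur without this change. Section~\ref{sec:discussion} reviews what has been
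simplified.

\section{Related work}

The algorithm and its difference functions are due to \citet{mmit}. Our
Lemma~\ref{lem:piece} merges their Equation~(10) and their Lemma~1 into one formula,
which we prove directly. Later work has used MMITs in forests \citep{nguyen}, but we
know of no other proof of the full result. The supplement of \citet{mmit} was not
available to us, so our statement and comparisons rest on their main text.

For the linear loss, the closest arguments count slopes. This is the classical way
to show that quantiles minimize asymmetric absolute losses \citep{koenker}. It also
underlies the folklore \emph{slope trick}, which represents a convex piecewise
linear function by its breakpoints \citep{qi}, and the running medians used in least
absolute deviation trees \citep{torgo}. We borrow this idea in
Section~\ref{sec:complexity}. By itself, it does not cover the squared loss or a
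general convex loss.

The search in Section~\ref{sec:descent} is a standard use of trees that store
partial sums \citep{clrs,fenwick}. A search of this kind finds weighted medians for
the absolute error criterion of scikit-learn. Sums of coefficients have also been
used to evaluate pairwise squared hinge losses \citep{lee,rust}.

\section{Problem}\label{sec:problem}

\subsection{Hinge losses for interval outputs}

Let $\ell:\reals\to\reals$ and $\phi(x)=\ell(\max\{x,0\})$. We assume that
$\ell(0)=0$ and that $\phi$ is convex, two properties that \citet{mmit} also use.
Then $\phi$ is continuous and non-decreasing. The main examples are the
\emph{linear} loss $\ell(x)=x$ and the \emph{squared} loss $\ell(x)=x^2$.

Give each finite interval limit $y_i$ a sign, $s_i=1$ for an upper limit and
$s_i=-1$ for a lower limit. With margin $\epsilon$, its \emph{breakpoint} is
$c_i=y_i-s_i\epsilon$, and a prediction $\mu$ costs
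$\phi(s_i(\mu-y_i)+\epsilon)=\phi(s_i(\mu-c_i))$. Infinite limits cost nothing. The
task is to find, for every $t=1,\dots,n$, the minimum and a minimizer of
\begin{equation}
  P_t(\mu)=\sum_{i=1}^t\phi\bigl(s_i(\mu-c_i)\bigr).
\end{equation}
The minimum exists, because $P_t$ is continuous, non-increasing to the left of all
the $c_i$, and non-decreasing to their right. The $c_i$ need not be distinct.

\subsection{Splitting a leaf}

Sort the examples of a leaf by one feature, and list their finite limits in that
order. A threshold on this feature cuts the list into a prefix and a suffix, and
each part receives its own prediction. Solving the above task on the list and on its
reversal therefore gives the optimal cost and predictions for every threshold.
Repeating this for each feature gives the best split.

\section{Algorithm}\label{sec:algorithm}

\subsection{Definitions}

At time $t$, the set $B=\{c_1,\dots,c_t\}$ cuts the real line into \emph{cells}
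$(a,z]\cap\reals$, where $a<z$ are consecutive elements of $B\cup\{\pm\infty\}$. We
call this ``cell $z$'' and write $a=\prv(z)$ and $z=\nxt(a)$. Let $z_t$ be the
rightmost cell that contains a minimizer of $P_t$, with $z_0=\infty$. A cell is
\emph{rising} if $P_t$ is strictly increasing on it.

\begin{observation}\label{obs:rising}
Cell $z$ is rising if and only if $z>z_t$.
\end{observation}

\begin{proof}
Let $m\le\infty$ be the supremum of the minimizers. By convexity, $P_t$ is
non-increasing before $m$ and strictly increasing after $m$. So each of the two
conditions says that $\prv(z)\ge m$.
\end{proof}

Define the \emph{difference functions} $f_i(\mu)=s_i\,\ell(s_i(\mu-c_i))$, and let
$I[\cdot]$ denote an indicator.

\begin{lemma}\label{lem:piece}
On cell $z$, the function $P_t$ coincides with the \emph{piece}
\begin{equation}\label{eq:piece}
  p_{t,z}=\sum_{i=1}^t\bigl(I[c_i<z]-I[s_i=-1]\bigr)\,f_i .
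\end{equation}
\end{lemma}

\begin{proof}
For every $\mu$, we have the identity
\[
  \phi\bigl(s_i(\mu-c_i)\bigr)=\bigl(I[c_i<\mu]-I[s_i=-1]\bigr)\,f_i(\mu),
\]
since the right side is $I[c_i<\mu]\,\ell(\mu-c_i)$ when $s_i=1$, and
$I[\mu\le c_i]\,\ell(c_i-\mu)$ when $s_i=-1$. Sum over $i$, noting that
$I[c_i<\mu]=I[c_i<z]$ for $\mu$ in cell $z$.
\end{proof}

\subsection{Minimizing the partial sums}

The algorithm keeps a pointer $z$, a function $M$ and, for each $b\in B$, the sum
$F[b]$ of the $f_i$ seen so far with $c_i=b$. It starts from $B=\emptyset$,
$z=\infty$ and $M=0$. Step $t$ is as follows.
\begin{enumerate}
  \item Insert $c_t$ in $B$ if it is new, and add $f_t$ to $F[c_t]$ (initially
        zero).\\
        Add $(I[c_t<z]-I[s_t=-1])\,f_t$ to $M$.
  \item While cell $z$ is rising, set $z\gets\prv(z)$ and then $M\gets M-F[z]$.
  \item While $z<\infty$ and cell $\nxt(z)$ is not rising, set $M\gets M+F[z]$ and
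        then $z\gets\nxt(z)$.
  \item Output the minimum and a minimizer of $M$ on cell $z$.
\end{enumerate}
A \emph{move} is one iteration of line 2 or 3. This is the dynamic program of
\citet{mmit}. In their notation, $j_t$ and $J_t$ are the ranks of cell $z$ after
lines 1 and 3, and $M_t$ is the function in line 4.

\begin{theorem}[\citealp{mmit}]\label{thm:main}
The following hold for every sequence of $n$ hinge losses.
\begin{enumerate}
  \item[(a)] Step $t$ ends with $z=z_t$ and outputs the minimum and a minimizer of
             $P_t$.
  \item[(b)] For the linear loss, each step makes at most one move.
  \item[(c)] The total time is $O(n\log n)$ for the linear loss and $O(n^2)$ for the
             squared loss. In both cases, the space is $O(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
The algorithm maintains $M=p_{t,z}$. Indeed, line 1 adds the $t$-th term of
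\eqref{eq:piece}, and a move between $b$ and $\nxt(b)$ switches exactly those
indicators $I[c_i<z]$ for which $c_i=b$. By Observation~\ref{obs:rising}, lines 2
and 3 read ``while $z>z_t$, move left'' and ``while $z<z_t$, move right''. Hence the
pointer goes straight from $z_{t-1}$ to $z_t$. This cell contains a minimizer of
$P_t$, and $M=P_t$ on it by Lemma~\ref{lem:piece}.
\end{proof}

\subsection{Complexity analysis}\label{sec:complexity}

\begin{proof}[Proof of (b)]
Let $L_t$ be the number of $i\le t$ with $s_i=-1$. For the linear loss,
$f_i(\mu)=\mu-c_i$ for either sign. By \eqref{eq:piece}, the slope of $P_t$ on cell
$z$ is therefore $\#\{i\le t: c_i<z\}-L_t$. Since $z_t$ is the last cell whose slope
is not positive,
\begin{equation}\label{eq:rank}
  z_t=\text{entry number $L_t+1$ of the sorted list of }c_1,\dots,c_t,\infty,
\end{equation}
where repeated values are kept. Inserting $c_t$ in the list raises the position of
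each old entry by $0$ or $1$, and $L_t-L_{t-1}$ is also $0$ or $1$. Thus $z_{t-1}$
and $z_t$ are both among entries $L_{t-1}+1$ and $L_{t-1}+2$ of the new list, so
they are equal or adjacent.
\end{proof}

\begin{proof}[Proof of (c)]
As in the original analysis, arithmetic operations have unit cost. Store $B$ in a
balanced search tree whose nodes are also linked in sorted order. Every stored
function is a polynomial $\alpha\mu^2+\beta\mu+\gamma$, so the space is $O(n)$,
line 1 takes $O(\log n)$ time, and line 4 takes $O(1)$ time. By convexity, a cell
with left end $a$ is rising exactly when $a$ is finite and its piece is non-constant
with $2\alpha a+\beta\ge0$. The pieces tested in lines 2 and 3 are $M$ and $M+F[z]$,
so each test and each move takes $O(1)$ time. A step makes at most $n$ moves, and at
most one for the linear loss.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

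\section{Results for the squared loss}\label{sec:results}

\subsection{Binary search gives log-linear time}\label{sec:descent}

By \eqref{eq:piece}, the pieces are prefix sums of the $F[b]$, up to a common term.
By Observation~\ref{obs:rising}, one piece tells us on which side $z_t$ lies. The
walk can therefore be replaced by a binary search.

\begin{theorem}\label{thm:descent}
For the linear and the squared loss, the minimum and a minimizer of $P_t$ can be
maintained in $O(\log n)$ worst-case time per step and $O(n)$ space.
\end{theorem}

\begin{proof}
Store at each node of the search tree the sum of $F$ over its subtree. In a
red-black tree, an attribute that is computable in $O(1)$ time from a node and its
children can be maintained in $O(\log n)$ time per insertion
\citep[Theorem~14.1]{clrs}. A repeated breakpoint only changes the sums on one path.
Also maintain the piece of the first cell, $G=-\sum_{i\le t:\,s_i=-1}f_i$.

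To find $z_t$, start at the root with $(a,z,M)=(-\infty,\infty,G)$. At a node $b$,
let
\[
  Q=M+(\text{sum of $F$ over the left subtree of }b)+F[b].
\]
If cell $\nxt(b)$ is rising, set $z\gets b$ and go left. Otherwise, set
$(a,M)\gets(b,Q)$ and go right.

Throughout, the current subtree holds exactly the breakpoints in $(a,z)$, and
$M=G+\sum_{b'\le a}F[b']$. By \eqref{eq:piece}, $M$ and $Q$ are then the pieces of
the cells with left ends $a$ and $b$, so the test takes $O(1)$ time as before.
Observation~\ref{obs:rising} shows that $a<z_t\le z$ is preserved. After $O(\log n)$
nodes the subtree is empty. Then $z=z_t$ and $M=p_{t,z}$, and we finish with line 4.
\end{proof}

In particular, for either loss, the best split of a leaf with $N$ examples and $d$
features can be found in $O(dN\log N)$ time in the worst case.

\subsection{The original algorithm can take quadratic time}

Take the squared loss, $n=2k$ and $K=2k^2$. Let $(c_i,s_i)=(i,1)$ for $i\le k$, and
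let the remaining losses alternate between $(K,-1)$ and $(-K,1)$, in that order. For
$1\le r\le k$ and $1\le\mu\le k$,
\[
  \tfrac12P_{k+r}'(\mu)=\sum_{i=1}^k\max\{\mu-i,0\}+r\mu-K\,I[r\text{ is odd}].
\]
For odd $r$ this is negative at $\mu=k$, so $z_{k+r}>k$. For even $r$ it is positive
at $\mu=1$, so $z_{k+r}\le1$. Each of the last $k-1$ steps therefore makes at least
$k$ moves, and the quadratic bound in Theorem~\ref{thm:main}(c) is tight for that
algorithm.

\section{Discussion and conclusions}\label{sec:discussion}

We derived the guarantees of the MMIT dynamic program from
Equation~\eqref{eq:piece} and convexity. Three choices keep the proof short. First,
the pointer is a breakpoint, so nothing has to be renumbered after an insertion.
Second, the formula sums over losses in their order of arrival, and each coefficient
is a term depending on position minus a term depending on sign. Both kinds of update
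can be read from it, and repeated breakpoints need no separate argument. Third, the
bound on moves follows from the exact position \eqref{eq:rank} of the pointer. For
the linear loss with distinct breakpoints, this position is simply $J_t=L_t+1$.

No relation between the lower and upper limits was used, so both theorems also cover
uncensored outputs, whose two limits coincide. All time bounds assume exact
arithmetic. We have not compared the two searches experimentally, and the walk may
well be faster on data where the pointer rarely moves far.

\end{document}
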